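\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Da}{\mathrm{Da}}
\newcommand{\Pe}{\mathrm{Pe}}
\newcommand{\Rey}{\mathrm{Re}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\osc}{osc}

\title{Finite Operator Deletion from One Linearized Solve:\\ Sharp Counterfactual Bounds for PDE Discovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compare the effect of deleting a term from a fitted partial differential equation (PDE) with its first-order prediction. Katende's residual--counterfactual gap theorem bounds the difference by the curvature of the whole deletion branch. That curvature is unknown before the deletion, and it can be infinite when diffusion is removed. We eliminate this remainder for the seven-term library used in that work, extended to every dimension and polynomial degree. In a time-weighted maximum norm, the deletion response is at most a constant times the linearized response. Apart from the dimension, degree and time weight, the constant depends only on the reaction strength. We also determine the optimal factor in the reverse inequality. It is a constant for reaction and squared-gradient terms, a power of the P\'eclet number for transport, and $\log\Rey/\log\log\Rey$ for diffusion, where $\Rey$ is the Reynolds number. The upper bound extends to simultaneous deletions and, for directional diffusion, to arbitrary convex Hamiltonians. One linear solve per term therefore gives a screen that misses no relevant term of the fitted model. Examples show that the upper bound fails in every $L^p$ with $p<\infty$, and also without the time weight.
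\end{abstract}

\noindent\textbf{Keywords:} PDE discovery $\cdot$ counterfactual deletion $\cdot$ linearized sensitivity $\cdot$ a posteriori estimates $\cdot$ vanishing viscosity

\section{Introduction}

Sparse identification turns measurements of an evolving field into a PDE assembled from a library of candidate terms~\cite{brunton,rudy}. Once an equation has been fitted, one wants to know which of its terms matter. The direct test is to remove a term, solve again, and measure how far the trajectory moves. This requires a new nonlinear solve for each term. Removing the diffusion even changes the type of the equation.

Katende~\cite{katende} related this test to a linear problem. Let $u$ be the fitted trajectory, $g_j$ the $j$-th term evaluated on it, and $L_u$ the linearized operator. Let $u_j(\rho)$ be the solution after a fraction $\rho$ of that term has been deleted. If $L_u$ is invertible and the branch $\rho\mapsto u_j(\rho)$ is $C^2$ in a Banach space $V$, the residual--counterfactual gap theorem~\cite[Theorem~3.2]{katende} gives
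\begin{equation}\label{eq:old}
\Big|\,\|u_j(\rho)-u\|_V-\rho\|L_u^{-1}g_j\|_V\Big|\le\frac{\rho^2M_j}{2},
\qquad M_j=\sup_{0\le\rho\le1}\|u_j''(\rho)\|_V .
\end{equation}

The difficulty lies in the remainder. Relevance is decided at $\rho=1$, where there is no small parameter, and $M_j$ involves the very solutions that one hoped not to compute. Moreover, when diffusion is deleted, the branch need not be Lipschitz even for smooth data (Appendix~\ref{app:flat}). Thus \eqref{eq:old} leaves open whether a term with a small linearized response can safely be removed.

This paper answers that question for the library consisting of diffusion, transport, a squared gradient and monomials. The contributions are as follows.

First, we replace \eqref{eq:old} by the multiplicative estimate
\[
\frac{\rho}{C\,G_j}\,\|L_u^{-1}g_j\|_V\;\le\;\|u_j(\rho)-u\|_V\;\le\;C\rho\,\|L_u^{-1}g_j\|_V,\qquad 0\le\rho\le1,
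\]
in a time-weighted maximum norm (Theorem~\ref{thm:main}). No regularity of the branch is assumed, and the counterfactual may form shocks. For a given reaction strength, $C$ is independent of the viscosity, of the gradient and transport coefficients, and of the initial datum.

Second, we find the optimal order of $G_j$ for every term. For diffusion it is $\log\Rey/\log\log\Rey$. By contrast, the size of the residual term $g_j$ can overstate the same response by a factor of order $\Rey/\log\Rey$.

Finally, we extend the upper bound to directional diffusion with any convex Hamiltonian, with an explicit constant in the absence of reaction (Theorem~\ref{thm:convex}). We also extend it to the deletion of several terms at once (Theorem~\ref{thm:joint}).

The supporting tools are the maximum principle and standard parabolic estimates. The new steps are to differentiate the term $g_j$ itself along the linearized flow, and to build a barrier for the counterfactual solution out of the linearized response.

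\subsection{Related Work}

Several recent discovery methods prune terms according to their contribution to the residual~\cite{dang,tang}. The comparison with deletion is due to Katende, who justifies residual ranking under an assumed two-sided bound on $L_u^{-1}$, again up to the remainder $M_j$~\cite[Corollary~3.3]{katende}. Proposition~\ref{prop:lower} proves such a comparison for the lower-order terms.

Linearized estimates of modelling and discretization error are well established~\cite{oden}. Their reliability is usually obtained from a smallness condition, as in Newton--Kantorovich theory~\cite{gragg}, or from a saturation assumption~\cite{endtmayer}. For nonlinear functionals it can fail~\cite{granzow}. We use neither assumption.

Deleting diffusion is a vanishing viscosity problem for a Hamilton--Jacobi equation. The classical rate is $O(\sqrt\nu)$~\cite{crandall}. Chaintron and Daudin~\cite{chaintron} and Cirant and Goffi~\cite{cirant} obtained the optimal rate $O(\nu|\log\nu|)$ for uniformly convex Hamiltonians, and Qi~\cite{qi} extended it to degenerate viscous limits. These are worst-case rates. In particular, Evans's adjoint method~\cite{evans} bounds the sensitivity $\partial_\nu u$ at every smaller viscosity and then integrates. We instead compare the error of an individual solution with its own sensitivity at a single viscosity. For the heat equation, this comparison is the classical equivalence of two semigroup descriptions of interpolation spaces~\cite{butzer}. We know of no earlier nonlinear version.

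We borrow several ideas. The semiconcavity bound is of Li--Yau type~\cite{liyau}. Our barrier is an analytic form of a device from stochastic control, in which an optimal control is reused in a perturbed problem~\cite{krylov}. The entropy step in Proposition~\ref{prop:difflower} follows~\cite{chaintron,cirant}. The extremal example is modelled on the freezing transition in hierarchical energy landscapes~\cite{derrida}.

\section{Counterfactual Models and Deletion Scores}

Fix $d\ge1$, $N\ge0$, $T>0$ and an initial datum $u_0\in C_b^\infty(\R^d)$, the space of smooth functions that are bounded together with each derivative. Periodic data are included. The library is
\[
\Gamma=\{\cT_j[u]\}_j=\{\Delta u,\ |\nabla u|^2,\ \partial_1u,\dots,\partial_du,\ 1,u,\dots,u^N\},
\]
and the fitted model is
\begin{equation}\label{eq:model}
\partial_tu=\sum_j\alpha_j\cT_j[u]
=\nu\Delta u-\gamma|\nabla u|^2+\beta\cdot\nabla u+\sum_{k=0}^Na_ku^k,
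\qquad u(0)=u_0 .
\end{equation}
Here $\nu>0$, and the other coefficients are arbitrary real numbers. For $d=N=2$, this is the seven-term library of the scalar synthetic and sea-surface temperature experiments in~\cite{katende}. The class contains the advection--diffusion, Fisher--KPP, Allen--Cahn and potential Burgers equations.

We assume that the factual solution $u$ is bounded on $\R^d\times[0,T]$, and we fix a positive $U\ge\sup|u|$. The Damk\"ohler, P\'eclet and Reynolds numbers are
\[
\Da=T\sum_{k=1}^N|a_k|U^{k-1},\qquad
\Pe_i=\frac{\beta_i^2T}{\nu},\qquad
\Rey=16+\frac{|\gamma|\osc u_0}{\nu}.
\]
The shift by $16$ ensures that $\log\log\Rey>1$.

The counterfactual $u_j(\rho)$ solves \eqref{eq:model} with $\alpha_j$ replaced by $(1-\rho)\alpha_j$. A deletion can cause blow-up, so we cut off the superlinear monomials. For $k\ge2$ we read $u^k$ as $(U\chi(u/U))^k$, where $\chi$ is a fixed smooth odd function, equal to the identity on $[-1,1]$ and constant on $[2,\infty)$. This changes neither $u$ nor any counterfactual bounded by $U$. Every bounded counterfactual of the polynomial model is therefore covered by a suitable choice of $U$.

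With positive viscosity, the intervened problem has a unique solution in $C_b^\infty(\R^d\times[0,T])$. When the diffusion is fully deleted, $u_j(1)$ denotes the viscosity solution, which is the uniform limit of $u_j(\rho)$ as $\rho\uparrow1$~\cite{crandall}.

Write $\|\cdot\|$ for the supremum norm in $x$, fix $\theta\in(0,1)$, and set
\[
\|z\|_V=\sup_{0<t\le T}(T/t)^\theta\|z(t)\|,\qquad \|g\|_Y=\|tg\|_V .
\]
Let $g_j=\alpha_j\cT_j[u]$, let $f$ denote the reaction term in \eqref{eq:model}, and put
\[
L_u=\partial_t+(2\gamma\nabla u-\beta)\cdot\nabla-\nu\Delta-f'(u).
\]
The linearized response $w_j=L_u^{-1}g_j$ solves $L_uw_j=g_j$ with $w_j(0)=0$. The residual, linearized and deletion scores are
\[
R_j=\|g_j\|_Y,\qquad \ell_j=\|w_j\|_V,\qquad \delta_j(\rho)=\|u_j(\rho)-u\|_V .
\]

\section{Operator Relevance without a Remainder}

\subsection{Linearized response and finite deletion}

\begin{thm}[Sharp counterfactual gap]\label{thm:main}
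There is a constant $C_*$, depending only on $d$, $N$, $\theta$ and an upper bound for $\Da$, such that for every term $j$ and every $\rho\in[0,1]$,
\begin{equation}\label{eq:main}
\frac{\rho\,\ell_j}{C_*G_j}\le\delta_j(\rho)\le C_*\rho\,\ell_j,
\qquad
G_j=\begin{cases}
1&\text{for }u^k\text{ and }|\nabla u|^2,\\[2pt]
(1+\Pe_i)^{(1-\theta)/2}&\text{for }\partial_iu,\\[2pt]
\log\Rey/\log\log\Rey&\text{for }\Delta u .
\end{cases}
\end{equation}
The factors $G_j$ have optimal order. For transport and for diffusion, there are sequences of models with $\Da=0$ and $G_j\to\infty$ along which $G_j\delta_j(1)/\ell_j$ stays bounded.
\end{thm}

\begin{proof}
Proposition~\ref{prop:lower} gives \eqref{eq:main} for the lower-order terms. Propositions~\ref{prop:diffupper} and~\ref{prop:difflower} give it for diffusion when $\rho<1$. As $\rho\uparrow1$, the functions $u_j(\rho)$ converge uniformly, and comparison gives $\|u_j(\rho)(t)-u_0\|=O(t)$ uniformly in $\rho$. Since $\theta<1$, they also converge in $V$. Both inequalities therefore extend to $\rho=1$. Optimality is proved in Appendices~\ref{app:transport} and~\ref{app:sharp}.
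\end{proof}

In particular, $|u_j(\rho)|\le U$ whenever $\sup|u|+C_*\rho\ell_j\le U$. This condition involves only factual quantities, and it certifies that the polynomial counterfactual exists up to time $T$ without any cut-off.

\subsection{Estimates along the linearized flow}

From now on, $C$ and $c$ denote positive constants with the same dependence as $C_*$. By rescaling $t$ and $x$, we take $T=\nu=1$, so that $\Pe_i=\beta_i^2$. By changing the sign of $u$, we take $\gamma\ge0$. We work in the coordinate $x+\beta t$, which removes transport from the factual equation. These changes preserve the scores. Thus
\[
\partial_tu+\gamma|\nabla u|^2=\Delta u+f(u),\qquad |f'|\le C,\quad |f''|\le C/U .
\]
The same bounds hold for every intervened reaction. We write
\[
\cM=\partial_t+2\gamma\nabla u\cdot\nabla-\Delta,\qquad L=L_u=\cM-f'(u).
\]

Consider an operator $\cL=\partial_t+b\cdot\nabla-\nu'\Delta+\tilde c$ with coefficients in $C_b^\infty$, $\nu'>0$ and $|\tilde c|\le C$. Its evolution operators $P_{s,t}$ preserve positivity and have norm at most $e^{C(t-s)}$, whatever the size of $b$. They satisfy
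\begin{equation}\label{eq:duhamel}
\frac{d}{dr}P_{r,t}z(r)=P_{r,t}(\cL z)(r).
\end{equation}
Consequently, if $z\ge0$ and $\cL z\le Cz/t+\mu$ on $[t/2,t]$ for a constant $\mu\ge0$, then
\begin{equation}\label{eq:sub}
z(t)\le CP_{r,t}z(r)+C\mu t,\qquad t/2\le r\le t .
\end{equation}
Unless another operator is specified, $P_{s,t}$ refers to $L$. We write $Q_{s,t}$ for the evolution of $\cM$, which has a probability kernel.

Let $v=u_j(\rho)$ for a term other than transport, with coefficients $\nu'>0$, $\gamma'$ and reaction $\tilde f$. Subtracting the equations shows that $\omega=v-u$ solves
\begin{equation}\label{eq:secant}
\widetilde L\omega=-\rho g_j,\qquad
\widetilde L=\partial_t+\gamma'(\nabla u+\nabla v)\cdot\nabla-\nu'\Delta+\tilde c,\qquad|\tilde c|\le C .
\end{equation}
Hence
\begin{equation}\label{eq:easy}
\|\omega(t)\|\le C\rho\int_0^t\|g_j(r)\|\,dr,\qquad
\|w_j(t)\|\le C\int_0^t\|g_j(r)\|\,dr .
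\end{equation}
In the same way, the distance between two solutions of one equation grows by at most a factor $e^{C(t-s)}$ on $[s,t]$. We refer to this as stability.

\begin{lemma}[Interpolation in time]\label{lem:landau}
Suppose that $\cL z=g$, $\|z(t)\|\le\lambda t^\theta$ and $\cL g\le\mu t^{\theta-2}$ for $0<t\le\tau\le1$, where $\mu\ge0$. Then $g\le C(\lambda+\sqrt{\lambda\mu})\,t^{\theta-1}$ on that interval.
\end{lemma}

\begin{proof}
Let $\varphi(r)=P_{r,t}z(r)(x)$, using the evolution of $\cL$. By \eqref{eq:duhamel}, $\varphi'(t)=g(x,t)$. On $[t/2,t]$ we have $|\varphi|\le C\lambda t^\theta$ and $\varphi''\le C\mu t^{\theta-2}$. Taylor's formula on $[(1-\eta)t,t]$ gives $\varphi'(t)\le C(\lambda/\eta+\eta\mu)t^{\theta-1}$. Now optimize over $0<\eta\le1/2$.
\end{proof}

We will use the lemma with $\mu=C(A+\lambda)$, where $A=\sup t^{1-\theta}g^+$ is finite. It then gives $A\le C\lambda$. If $|\cL g|$ obeys the bound, the same argument applies to $A=\sup t^{1-\theta}|g|$.

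We also need an elementary inequality. If $\xi$ is a unit vector, $\partial_\xi^2z\le K$ and $\phi$ is Lipschitz, then
\begin{equation}\label{eq:interp}
|\partial_\xi z|\le\|\nabla\phi\|+2\sqrt{K\|z-\phi\|}.
\end{equation}
Indeed, Taylor's formula at $x\pm h\xi$ gives $|\partial_\xi z|\le\|\nabla\phi\|+2\|z-\phi\|/h+Kh/2$ for every $h>0$.

\begin{lemma}[Semiconcavity]\label{lem:semi}
Let $v$ be the factual solution or an intervened solution with $\nu'>0$. Then $\osc v(t)\le C\osc u_0$ and $\gamma'D^2v\le (C/t)\,\mathrm{Id}$. For every Lipschitz $\phi$,
\begin{equation}\label{eq:grad}
\gamma'\|\nabla v(t)\|^2\le C\big(\gamma'\|\nabla\phi\|^2+\|v(t)-\phi\|/t\big).
\end{equation}
\end{lemma}

\begin{proof}
Stability applied to translates of $v$ gives the first claim. Put $K(t)=\sup_x\partial_\xi^2v\ge0$. Taking $\phi$ constant in \eqref{eq:interp} gives $|\tilde f''(v)|(\partial_\xi v)^2\le CK$. Differentiating the equation twice, we obtain
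\[
(\partial_t+2\gamma'\nabla v\cdot\nabla-\nu'\Delta)\partial_\xi^2v
\le-2\gamma'(\partial_\xi^2v)^2+\tilde f'(v)\partial_\xi^2v+CK .
\]
By the maximum principle, $K'\le-2\gamma'K^2+CK$ almost everywhere. Hence $\gamma'K\le C/t$, and \eqref{eq:interp} gives \eqref{eq:grad}.
\end{proof}

\begin{lemma}[Energy bound]\label{lem:energy}
If $|z|\le\lambda$ and $\cM z\ge-\lambda/t$ on $[t/2,t]$, then $\int_{t/2}^tQ_{r,t}|\nabla z(r)|^2\,dr\le3\lambda^2$.
\end{lemma}

\begin{proof}
We have $\cM(\lambda-z)^2=-2(\lambda-z)\cM z-2|\nabla z|^2\le4\lambda^2/t-2|\nabla z|^2$. Integrate using \eqref{eq:duhamel}.
\end{proof}

\subsection{Reaction, gradient and transport terms}

\begin{prop}[Lower-order terms]\label{prop:lower}
For every term other than diffusion and every $\rho\in[0,1]$,
\[
cR_j\le\ell_j\le CR_j,\qquad c\rho R_j/G_j\le\delta_j(\rho)\le C\rho R_j .
\]
\end{prop}

\begin{proof}
We may assume $\alpha_j\ne0$ and $\rho>0$. Write $g=g_j$. For monomials and the squared gradient, \eqref{eq:easy} gives the upper bounds, so only the lower bounds need proof.

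\emph{Monomials.} Let $g=a_ku^k$. It suffices to show that
\begin{equation}\label{eq:Lg}
|Lg|+|\widetilde Lg|\le CR_jt^{\theta-2}.
\end{equation}
Lemma~\ref{lem:landau}, applied to $\pm w_j$ with $L$ and to $\pm\omega/\rho$ with $\widetilde L$, then gives both lower bounds.

For $k=0$, \eqref{eq:Lg} is immediate. For $k\ge1$, put $n(t)=(R_jt^{\theta-1}/|a_k|)^{1/k}$, so that $\|u(t)\|\le n(t)$. On $[t/2,t]$ we have $|u|+|f(u)-a_0|\le Cn(t)$. The maximum principle on this interval gives $\|u(t)-a_0t/2\|\le Cn(t)$, and thus $|a_0|\le Cn(t)/t$. Since $|g|\le C|u|$, \eqref{eq:easy} also gives $\|v(t)\|\le Cn(t)$. Using \eqref{eq:grad} with $\phi=0$, we obtain
\[
|f(u)|+\gamma|\nabla u|^2+\gamma|\nabla v|^2\le Cn(t)/t .
\]
In particular, $\cM u=\gamma|\nabla u|^2+f(u)$ is bounded by $Cn(t)/t$. Because $\cM|\nabla u|^2\le C|\nabla u|^2$, averaging \eqref{eq:sub} over $r$ and applying Lemma~\ref{lem:energy} gives $|\nabla u|^2\le Cn(t)^2/t$. Now \eqref{eq:Lg} follows from
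\[
\cM g=a_k\big(ku^{k-1}\cM u-k(k-1)u^{k-2}|\nabla u|^2\big),\qquad
\widetilde Lg=\cM g+\gamma\nabla\omega\cdot\nabla g+\tilde cg .
\]

\emph{Squared gradient.} Here $-g=\gamma|\nabla u|^2\ge0$ and $L(-g)\le C(-g)$. Lemma~\ref{lem:landau} gives $R_j\le C\ell_j$.

By comparison, $u_j(\rho)$ increases with $\rho$. It is therefore enough to bound $\delta_j(\rho)$ from below for $\rho\le1/2$, when $\gamma'=(1-\rho)\gamma\ge\rho\gamma$. Let $\widehat L=\widetilde L+\gamma'\nabla\omega\cdot\nabla$, whose drift is $2\gamma'\nabla v$. Then
\[
\widehat L\omega=\rho\gamma|\nabla u|^2+\gamma'|\nabla\omega|^2\ge\tfrac12\rho\gamma|\nabla v|^2,
\qquad \widehat L|\nabla v|^2\le C|\nabla v|^2 .
\]
By \eqref{eq:duhamel} and \eqref{eq:sub} for $\widehat L$, we have $\omega(t)\ge c\rho\gamma t|\nabla v(t)|^2$. Applying \eqref{eq:grad} to $u$ with $\phi=v(t)$ gives $\rho t\gamma\|\nabla u(t)\|^2\le C\|\omega(t)\|$. Hence $\rho R_j\le C\delta_j(\rho)$.

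\emph{Transport.} Here $g=\beta_i\partial_iu$ satisfies $Lg=0$, so $w_j=tg$ and $\ell_j=R_j$. Also $v(x,t)=u(x-\rho\beta_ite_i,t)$, so $\delta_j(\rho)\le\rho R_j$.

For the converse, fix $t$ and put
\[
p=\rho|\beta_i|,\qquad h_0=\min\{pt/2,\sqrt t\},\qquad\lambda=\delta_j(\rho)(h_0/p)^\theta .
\]
For $0\le h\le h_0$, the translate $u(\cdot+he_i)$ is within $\lambda$ of $u$ at time $h/p$. By stability it is within $C\lambda$ at time $t/2$. Let $\tilde u$ solve the factual equation on $[t/2,t]$, starting from the average of these translates. Then $z=u-\tilde u$ satisfies
\[
|z|\le C\lambda,\qquad|\partial_i\tilde u|\le C\lambda/h_0,\qquad
\cM z=\gamma|\nabla z|^2+f(u)-f(\tilde u)\ge-C\lambda .
\]
Since $L\partial_iu=0$, we have $|\partial_iu(t)|\le CQ_{r,t}(|\partial_i\tilde u|+|\nabla z|)(r)$. Averaging over $r$ and using Lemma~\ref{lem:energy} gives $|\partial_iu(t)|\le C\lambda(h_0^{-1}+t^{-1/2})\le C\lambda/h_0$. Therefore
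\[
p\,t^{1-\theta}\|\partial_iu(t)\|\le C\delta_j(\rho)(pt/h_0)^{1-\theta}\le C\delta_j(\rho)(2+|\beta_i|)^{1-\theta}.\qedhere
\]
\end{proof}

\section{Deletion of Diffusion}

For diffusion, $R_j$ is not controlled by $\ell_j$, because $\Delta u$ is large and negative inside a viscous shock. The estimate \eqref{eq:easy} is then too weak. We replace it by a comparison that needs only an upper bound on second derivatives.

\subsection{A barrier built from the linearized response}

For $I\subseteq\{1,\dots,d\}$, let $\Delta_I=\sum_{i\in I}\partial_i^2$ and regard $\R^I$ as a subspace of $\R^d$.

\begin{lemma}[One-step deletion bound]\label{lem:barrier}
Let $H$ be smooth and convex, $0\le\rho<1$ and $0\le s<t\le1$. Suppose that $u,v\in C_b^\infty(\R^d\times[s,t])$, $|u|\le U$, and
\[
\partial_tu+H(\nabla u)=\Delta u+f(u),\qquad
\partial_tv+H(\nabla v)=\Delta v-\rho\Delta_Iv+f(v).
\]
Put $b=DH(\nabla u)$ and $L=\partial_t+b\cdot\nabla-\Delta-f'(u)$. Assume that $\partial_\xi^2u\le K$ for all unit $\xi\in\R^I$, and that the solution of $Lz=\Delta_Iu$, $z(s)=0$, satisfies $|z|\le Z$. Then
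\[
\|v(t)-u(t)\|\le e^{C(t-s)}\|v(s)-u(s)\|+C\rho\big(Z+K(t-s)\big).
\]
The constants are independent of $H$ and depend on $d$ only through $|I|$. If $f=0$ and $|I|=1$, the right side may be replaced by $\|v(s)-u(s)\|+\rho(2Z+K(t-s))$.
\end{lemma}

\begin{proof}
By stability we may assume $v(s)=u(s)$. We may also assume $K>0$. Since $\Delta_Iu\le|I|K$, comparison gives $u-v\le C\rho K(t-s)$, with constant $|I|$ if $f=0$.

For the other direction, put $\kappa=1-\sqrt{1-\rho}\le\rho$. Introduce a shift variable $h\in\R^I$ and the degenerate parabolic operator
\[
\cA=\partial_r+b(x,r)\cdot\nabla_x-\sum_{i\notin I}\partial_{x_i}^2-\sum_{i\in I}(\partial_{x_i}-\kappa\partial_{h_i})^2 .
\]
Let $W(x,h,r)=v(x+h,r)-u(x,r)$. Since $(1-\kappa)^2=1-\rho$, convexity of $H$ gives
\[
\cA W=b\cdot(\nabla v-\nabla u)-H(\nabla v)+H(\nabla u)+f(v)-f(u)\le f(u+W)-f(u),
\]
where $v$ is evaluated at $x+h$.

We now construct a supersolution. Because $L\nabla u=0$, only the mixed derivatives survive in
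\[
(\cA-f'(u))(h\cdot\nabla u)=2\kappa\Delta_Iu .
\]
Thus $B_0=h\cdot\nabla u-2\kappa z$ satisfies $\cA B_0=f'(u)B_0$. Set
\[
B=B_0+\tfrac12k(r)|h|^2+\mu(r),\qquad k\ge K,\quad\mu\ge0 .
\]
By \eqref{eq:interp}, $\sup|f''|\,(h\cdot\nabla u)^2\le CK|h|^2$. Apply Taylor's formula to the increment $h\cdot\nabla u$, and the Lipschitz bound on $f$ to the rest of $B$. This gives
\[
f(u+B)-f(u)-f'(u)B_0\le C_1\big(\kappa Z+\tfrac12k|h|^2+\mu\big),
\]
where $C_1=0$ if $f=0$. On the other hand,
\[
\cA B=f'(u)B_0+\tfrac12k'|h|^2+\mu'-|I|\kappa^2k .
\]
Choose $k(r)=Ke^{C_1(r-s)}$, and let $\mu'=C_1(\mu+\kappa Z)+|I|\kappa^2k$ with $\mu(s)=0$. Then $\cA B\ge f(u+B)-f(u)$.

The bound on $\partial_\xi^2u$ gives $W\le B$ at time $s$. The function $W-B$ is bounded above, $f$ is Lipschitz, and $\cA$ has bounded coefficients. The weak maximum principle therefore gives $W\le B$ on $[s,t]$. At $h=0$ we obtain $v(t)-u(t)\le2\kappa Z+\mu(t)$, which proves both assertions.
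\end{proof}

We will iterate such bounds as follows. Suppose that $t_*\ge0$ and that a continuous function $y\ge0$ satisfies $y(t)\le e^{C(t-s)}y(s)+\lambda t^\theta$ for $t_*<t\le1$, with $s=\max\{t/2,t_*\}$. The successive intervals have total length at most one, and the increments form a geometric series. Hence
\begin{equation}\label{eq:dyadic}
y(t)\le C\big(y(t_*)+\lambda t^\theta\big),\qquad t_*\le t\le1 .
\end{equation}

\begin{thm}[Arbitrary convex Hamiltonians]\label{thm:convex}
Replace \eqref{eq:model} by
\[
\partial_tu+H(\nabla u)=\sum_{i=1}^d\nu_i\partial_i^2u+f(u),
\]
where $H$ is smooth and convex and all $\nu_i>0$. Define $\ell$ and $\delta(\rho)$ as before for the term $\nu_1\partial_1^2u$, using the linearization of this equation. Then $\delta(\rho)\le C\rho\ell$ for all $\rho\in[0,1]$, where $C$ depends only on $N$, $\theta$ and $\Da$. If $f=0$, one can take $C=10/\theta$.
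\end{thm}

\begin{proof}
Rescale time and each coordinate so that $T=\nu_i=1$. As in Theorem~\ref{thm:main}, it suffices to treat $\rho<1$. Put $g=\partial_1^2u$ and $w=L^{-1}g$. By convexity and \eqref{eq:interp},
\[
Lg=-D^2H(\nabla u)[\nabla\partial_1u,\nabla\partial_1u]+f''(u)(\partial_1u)^2\le C\sup_xg^+ .
\]
Lemma~\ref{lem:landau} gives $g\le C\ell t^{\theta-1}$. Apply Lemma~\ref{lem:barrier} with $I=\{1\}$ and $s=t/2$. Since $z(r)=w(r)-P_{s,r}w(s)$, we have $Z+K(t-s)\le C\ell t^\theta$. The claim follows from \eqref{eq:dyadic} with $t_*=0$.

If $f=0$, then $L(tg-w)\le0$, so $tg\le w$. We may take $K=\ell s^{\theta-1}$ and $Z=2\ell t^\theta$. The step ending at $t$ then adds at most $5\rho\ell t^\theta$. Summation gives the constant $5/(1-2^{-\theta})\le10/\theta$.
\end{proof}

\subsection{Upper bound for the Laplacian}

We return to \eqref{eq:model}. The score of $\Delta u$ involves only the trace of the Hessian, whereas Lemma~\ref{lem:barrier} needs a bound in every direction. We handle this by splitting the time interval. Write
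\[
q=\Delta u,\qquad w=L^{-1}q,\qquad \ell(\tau)=\sup_{0<t\le\tau}t^{-\theta}\|w(t)\|,\qquad\ell=\ell(1),
\]
and let $\delta(\rho)$ be the deletion score of $\Delta u$. Matrices carry the Frobenius norm.

\begin{lemma}[Regularity while the response is small]\label{lem:small}
There is $c_0>0$ such that, if $\gamma\ell(\tau)\tau^\theta\le c_0$, then for $0<t\le\tau$,
\[
\gamma t|D^2u|\le1,\qquad |q|+t|Lq|\le C\ell(\tau)t^{\theta-1}.
\]
\end{lemma}

\begin{proof}
Let $[0,\tau']\subseteq[0,\tau]$ be the maximal interval on which the first inequality holds. By smoothness, $\tau'>0$. Work on this interval, and put $\lambda=\ell(\tau)$, $A=\sup t^{1-\theta}|q|$ and $E=\gamma|D^2u|^2$.

The identity $u=e^{s\Delta}u-\int_0^se^{r\Delta}\Delta u\,dr$ gives $\|\nabla u\|^2\le C\|u\|\,\|\Delta u\|$ after optimization in $s$. Thus $|f''(u)||\nabla u|^2\le CAt^{\theta-1}$. From
\[
L(D^2u)=-2\gamma(D^2u)^2+f''(u)\nabla u\otimes\nabla u
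\]
we obtain
\[
|Lq+2E|\le CAt^{\theta-1},\qquad LE\le CE/t+CAt^{\theta-2}.
\]
Fix $(x,t)$ and put $\varphi(r)=P_{r,t}w(r)(x)$. By \eqref{eq:sub} applied to $E$,
\[
\varphi''(r)=P_{r,t}(Lq)(r)(x)\le-cE(x,t)+CAt^{\theta-1},\qquad t/2\le r\le t .
\]
Since $|\varphi|\le C\lambda t^\theta$, its second difference at $t/2,3t/4,t$ shows that $\varphi''\ge-C\lambda t^{\theta-2}$ somewhere in this interval. Hence
\[
E+|Lq|\le C(\lambda+A)t^{\theta-2}.
\]
Lemma~\ref{lem:landau} now gives $A\le C\lambda$. Finally, $(\gamma t|D^2u|)^2=\gamma t^2E\le C\gamma\lambda t^\theta\le1/4$ if $c_0$ is small. By continuity, $\tau'=\tau$.
\end{proof}

Let $t_*\in(0,1]$ be the largest $\tau$ with $\gamma\ell(\tau)\tau^\theta\le c_0$. The left side is continuous and nondecreasing, so equality holds if $t_*<1$.

\begin{prop}[Upper bound]\label{prop:diffupper}
For $0\le\rho<1$, we have $\delta(\rho)\le C\rho\ell$.
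\end{prop}

\begin{proof}
For $t\le t_*$, Lemma~\ref{lem:small} and \eqref{eq:easy} give $\|\omega(t)\|\le C\rho\ell t^\theta$. If $t_*<1$, then $\gamma\ell t^\theta\ge c_0$ for $t\ge t_*$. Lemma~\ref{lem:semi} then gives $\partial_\xi^2u\le C/(\gamma t)\le C\ell t^{\theta-1}$ in every direction. Apply Lemma~\ref{lem:barrier} with $I=\{1,\dots,d\}$ and $s=\max\{t/2,t_*\}$. As before, $Z+K(t-s)\le C\ell t^\theta$, and \eqref{eq:dyadic} completes the proof.
\end{proof}

\subsection{Lower bound for the Laplacian}

We use two standard facts. First, suppose that $\partial_tz+b\cdot\nabla z-\Delta z=h$ in a fixed backward cylinder, with $|z|,|b|,|h|\le C$. Then $|\nabla z|$ and a parabolic H\"older norm of $z$ are bounded in a smaller cylinder with the same top, by a constant depending only on $C$, $d$ and the cylinders~\cite{lieberman}. Second, the kernel of $\partial_t+b\cdot\nabla-\Delta$ over a time $\tau$ is at most $C'\tau^{-d/2}$ if $|b|\le C\tau^{-1/2}$, where $C'=C'(C,d)$~\cite{aronson}.

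\begin{prop}[Lower bound]\label{prop:difflower}
For $0<\rho<1$, we have $\rho\ell\le CG\,\delta(\rho)$, where $G=\log\Rey/\log\log\Rey$.
\end{prop}

\begin{proof}
Fix any $\sigma>\delta(\rho)/\rho$, so that $\|\omega(t)\|\le\rho\sigma t^\theta$. We show that $\ell\le CG\sigma$.

\emph{Step 1: the interval $[0,t_*]$.} We claim that $\ell(t_*)\le C\sigma$. We may assume $\sigma\le\ell(t_*)$, and hence $\gamma\sigma t_*^\theta\le c_0$. Put $A=\sup_{t\le t_*}t^{1-\theta}\|q(t)\|$. By \eqref{eq:easy}, $\ell(t_*)\le CA$. Lemma~\ref{lem:small} therefore gives $|\cM q|\le CAt^{\theta-2}$.

Choose $(x_0,t_0)$ with $0<t_0\le t_*$ and a sign $\varsigma$ such that $\varsigma q(x_0,t_0)\ge At_0^{\theta-1}/2$. Let $\dot X=2\gamma\nabla u(X,t)$ with $X(t_0)=x_0$. In the coordinate $y=x-X(t)$,
\[
\cM=\partial_t+\tilde b\cdot\nabla-\Delta,\qquad|\tilde b|\le2|y|/t .
\]
After parabolic rescaling by $t_0$, the interior H\"older estimate gives a constant $\eta\in(0,1/2)$ such that $\varsigma q\ge At_0^{\theta-1}/4$ on the cylinder
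\[
|y|^2\le\eta t_0,\qquad0\le t_0-t\le\eta t_0 .
\]
On this cylinder, consider
\[
\zeta=\rho\sigma t_0^\theta\Big(-2+\frac{3(|y|^2+t_0-t)}{\eta t_0}\Big).
\]
The function $\varsigma\omega-\zeta$ is nonpositive on the parabolic boundary and positive at $(0,t_0)$. At its maximum, $\varsigma\nabla\omega=\nabla\zeta$, $\varsigma\partial_t\omega\ge\partial_t\zeta$ and $\varsigma\Delta\omega\le\Delta\zeta$. Equation \eqref{eq:secant} reads
\[
\partial_t\omega+\tilde b\cdot\nabla\omega+\gamma|\nabla\omega|^2-(1-\rho)\Delta\omega+\tilde c\omega=-\rho q .
\]
At the maximum point it yields
\[
\tfrac14\rho At_0^{\theta-1}
\le|\partial_t\zeta|+|\tilde b||\nabla\zeta|+\gamma|\nabla\zeta|^2+\Delta\zeta+C|\omega|
\le C\rho\sigma t_0^{\theta-1}(1+\gamma\sigma t_0^\theta).
\]
Thus $A\le C\sigma$, which proves the claim.

If $t_*=1$, we are done. Otherwise $\gamma>0$, and we replace $u$ by $\gamma u$ to arrange $\gamma=1$. This preserves $\Da$ and $\Rey$. Fix $x$ and $t>t_*$, and put $a=\sigma t^\theta$. By Step~1 and the definition of $t_*$, we have $a\ge c$. By Lemma~\ref{lem:semi}, there is a constant $C_2$ such that
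\[
\psi(r)=C_2/r-\Delta u(r)\ge0,\qquad\tilde\psi(r)=C_2/r-\Delta v(r)\ge0 .
\]
Let $m(\cdot,r)$ be the probability density of $Q_{r,t}$ at $x$. We estimate $\Psi=\int_{t/2}^t\int\psi\,m\,dy\,dr$ in two ways.

\emph{Step 2: an entropy estimate.} By Lemma~\ref{lem:semi}, $|\nabla u|\le C\sqrt{\Rey/t}$ on $[t/2,t]$. Put $t_1=t-t/\Rey$. Apply the interior gradient estimate to $L\partial_iu=0$ on cylinders of radius $\sqrt{t/\Rey}$. It gives $|D^2u|\le C\,\Rey/t$ on $[t_1,t]$, so this interval contributes at most $C$ to $\Psi$.

For $r<t$, the density is smooth and positive, decays rapidly with its derivatives, and solves $\partial_rm=-\operatorname{div}(2m\nabla u)-\Delta m$. Put $S(r)=\int m\log m$ and $\mathcal I(r)=\int|\nabla m|^2/m$. Integration by parts gives the entropy identity (see~\cite[Proposition~2.4]{chaintron})
\[
S'=\mathcal I-2\int m\,\Delta u=\mathcal I+2\int\psi\,m-2C_2/r .
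\]
The kernel bound gives $S(t_1)\le\frac d2\log(C\,\Rey/t)$. The drift bound shows that $m(\cdot,t/2)$ has second moment at most $Ct\,\Rey$ about $x$. Since Gaussians maximize entropy, $-S(t/2)\le\frac d2\log(Ct\,\Rey)$. Integrating $S'$, we obtain
\begin{equation}\label{eq:entropy}
\Psi+\int_{t/2}^{t_1}\mathcal I\,dr\le C\log\Rey .
\end{equation}

\emph{Step 3: an exponential estimate.} Equation \eqref{eq:secant} can be written as $\cM\omega=-\rho\Delta v-|\nabla\omega|^2-\tilde c\omega$. Hence
\[
\cM\Big(\frac{1-e^{-2\omega}}2\Big)
=e^{-2\omega}\big(|\nabla\omega|^2+\rho\tilde\psi-\rho C_2/r-\tilde c\omega\big).
\]
Integrate against $m$ over $[t/2,t]$, using $|\omega|\le\rho a$ and $a\ge c$. This gives
\[
\int_{t/2}^t\!\int\big(|\nabla\omega|^2+\rho\tilde\psi\big)m\le C\rho ae^{4a}.
\]
Now $\psi=\tilde\psi+\Delta\omega$. By integration by parts, Cauchy--Schwarz and \eqref{eq:entropy},
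\[
\int_{t/2}^{t_1}\!\int m\,\Delta\omega
\le\Big(\int_{t/2}^{t_1}\!\int|\nabla\omega|^2m\Big)^{1/2}\Big(\int_{t/2}^{t_1}\mathcal I\Big)^{1/2}
\le C\sqrt a\,e^{2a}\sqrt{\log\Rey}.
\]
Consequently $\Psi\le Cae^{4a}\sqrt{\log\Rey}$.

\emph{Step 4: conclusion.} If $a\le\frac1{16}\log\log\Rey$, Step~3 gives $\Psi\le Ca(\log\Rey)^{3/4}\le CaG$. Otherwise, \eqref{eq:entropy} gives $\Psi\le CaG$. For $s=\max\{t/2,t_*\}$, it follows that
\[
|w(t)-P_{s,t}w(s)|(x)\le C\int_{t/2}^t\!\int|\Delta u|\,m\le C(\Psi+1)\le CG\sigma t^\theta .
\]
Step~1 and \eqref{eq:dyadic} now give $\ell\le CG\sigma$.
\end{proof}

\section{Operational Use of the Bounds}

\subsection{Simultaneous deletion}

Pruning removes many terms together, although each is tested separately. The individual linearized scores also control this joint intervention.

\begin{thm}[Joint deletion]\label{thm:joint}
Let $u(\boldsymbol\rho)$ be the solution with coefficients $(1-\rho_j)\alpha_j$, where every $\rho_j\in[0,1]$. Then
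\[
\|u(\boldsymbol\rho)-u\|_V\le C\sum_j\rho_j\ell_j .
\]
\end{thm}

\begin{proof}
By passing to a limit, we may assume that some viscosity remains. Let $v$ be the solution in which only the diffusion is reduced. Theorem~\ref{thm:main} bounds $\|v-u\|_V$ by the right side.

For a monomial or the squared gradient,
\[
\|\alpha_j\cT_j[v]\|_Y\le C\big(R_j+\|v-u\|_V\big).
\]
For monomials this follows from their Lipschitz bound. For the squared gradient it is \eqref{eq:grad} with $\phi=u(t)$. Let $\tilde v$ be the solution in which these terms are reduced as well. The argument for \eqref{eq:easy}, with $v$ in place of $u$, and the bound $R_j\le C\ell_j$ give the required estimate for $\tilde v-u$.

Finally, $u(\boldsymbol\rho)$ is a time-dependent translate of $\tilde v$. The same translate of $u$ differs from $u$ in $V$ by at most the sum of $\rho_j\ell_j$ over the transport terms.
\end{proof}

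\subsection{Screening with guaranteed recall}

For a tolerance $\varepsilon>0$, let $S^\star=\{j:\delta_j(1)\ge\varepsilon\}$ be the relevance set of the fitted model.

\begin{cor}[Linearized screening]\label{cor:screen}
Suppose that computed scores satisfy $|\widehat\ell_j-\ell_j|\le\eta$, and put
\[
S_{\mathrm{lin}}=\{j:\widehat\ell_j\ge\varepsilon/C_*-\eta\}.
\]
Then $S^\star\subseteq S_{\mathrm{lin}}$. Every $j$ with $\widehat\ell_j\ge C_*G_j\varepsilon+\eta$ belongs to $S^\star$. Deleting all terms outside $S_{\mathrm{lin}}$ changes the trajectory by at most $C\sum_{j\notin S_{\mathrm{lin}}}(\widehat\ell_j+\eta)$ in $V$.
\end{cor}

\begin{proof}
The first two claims are the two inequalities in \eqref{eq:main} at $\rho=1$. The third is Theorem~\ref{thm:joint}.
\end{proof}

The inclusion $S^\star\subseteq S_{\mathrm{lin}}$ is the recall hypothesis in the pruning-consistency theorem of~\cite{katende}. Nonlinear counterfactual solves are needed only for terms whose scores lie between the two thresholds.

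\subsection{Limitations}

Estimate \eqref{eq:old} applies in any Banach space and is asymptotically exact as $\rho\to0$. Theorem~\ref{thm:main} concerns a specific library and family of norms, and we have not computed $C_*$. Some restriction is unavoidable. Appendix~\ref{app:norm} shows that the upper bound fails in $L^p$ for $p<\infty$, fails for $\theta=0$, and cannot be uniform in $\Da$.

The proofs use translation invariance and the maximum principle. They do not cover physical boundaries, variable coefficients, systems or dispersive terms. For general convex Hamiltonians we prove only the upper bound. All conclusions concern the fitted model and do not address whether its coefficients are identifiable from data.

\section{Conclusion}

For the library \eqref{eq:model}, the linearized response at the fitted trajectory controls the full effect of deleting any set of terms. This remains true when the deletion removes the principal part and the branch is not differentiable. The largest factor by which the linearized response can overstate a single deletion is determined, up to constants, for every term. The first-order score can therefore be used to discard terms with a proved error bound.

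\appendix

\section{Worked Examples: Sharpness of the Bounds}

We take $d=T=\nu=1$ and set all unmentioned coefficients to zero. The examples in the maximum norm extend to higher dimensions as functions of $x_1$.

\subsection{The transport factor}\label{app:transport}

Let $\partial_tu=\partial_x^2u+\beta\partial_xu$ and $u_0=\sin x$. For the transport term, $\ell_j\ge|\beta|/e$, whereas
\[
\delta_j(1)\le\sup_{t>0}t^{-\theta}\min\{2,|\beta|t\}\le2|\beta|^\theta .
\]
Thus $\ell_j/\delta_j(1)\ge c\,\Pe^{(1-\theta)/2}$.

\subsection{A singular deletion branch}\label{app:flat}

Let $\gamma=1$ and consider deletion of diffusion. Put $F(y)=u_0(y)+(x-y)^2/(4t)$. The Cole--Hopf and Hopf--Lax formulas give the solutions with viscosity $\nu'>0$ and $0$:
\[
u^{\nu'}(x,t)=-\nu'\log\Big(\frac1{\sqrt{4\pi\nu't}}\int e^{-F/\nu'}dy\Big),\qquad v(x,t)=\min F .
\]
Write $Z=\int e^{-F}dy$, and let $\langle\cdot\rangle$ denote the mean for the density $e^{-F}/Z$. Differentiating at $\nu'=1$ gives
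\begin{equation}\label{eq:colehopf}
v-u=\log\frac{Z}{\sqrt{4\pi t}\,\sup e^{-F}},\qquad
-w=\log Z+\langle F\rangle-\tfrac12\log(4\pi et).
\end{equation}

For large $\Lambda$, let $J_0=[-\Lambda,\Lambda]$. Take an even $C^1$ function whose second derivative is $-1/2$ for $|y|<\Lambda+1$, is $1/2$ for $\Lambda+1<|y|<2\Lambda+2$, and vanishes elsewhere. Mollify it with an even kernel supported in $[-1,1]$, and add a constant, to obtain $\Theta\in C_b^\infty$ with
\[
\Theta=-y^2/4\ \text{ on }J_0,\qquad|\Theta''|\le\tfrac12,\qquad
\Theta''\ge0\ \text{ for }|y|\ge\Lambda+2,\qquad\osc\Theta\asymp\Lambda^2 .
\]
For $t\le1$, the function $\phi(y)=\Theta(y)+(x-y)^2/(4t)$ is convex, and $\phi''\ge1/2$ for $|y|\ge\Lambda+2$. Hence
\begin{equation}\label{eq:outside}
\int_{\R\setminus J_0}e^{-\phi}dy\le C\sup e^{-\phi}.
\end{equation}
At $(x,t)=(0,1)$, we have $\phi\ge0$, with $\phi=0$ on $J_0$.

Also, $q=\partial_x^2u$ solves $\cM q=-2q^2$. For any datum with $|u_0''|\le C$, it follows that $q\le C$ at all times and $|q|\le C$ for $t\le c$. By comparison,
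\begin{equation}\label{eq:early}
u-v\le Ct\quad(t\le1),\qquad|u-v|\le Ct\quad(t\le c).
\end{equation}

Now take $u_0=\Theta$. Then $u^{\nu'}(0,1)=\frac12\nu'\log\nu'+O(\nu')$ as $\nu'\downarrow0$, which is the logarithmic behaviour known from vanishing viscosity theory~\cite{chaintron}. The deletion branch is not Lipschitz at $\rho=1$, so \eqref{eq:old} does not apply in $V$. Moreover, \eqref{eq:colehopf}--\eqref{eq:early} give $\delta(1)\le C\log\Lambda$, while
\[
\partial_x^2u(0,1)=\tfrac12-\tfrac14\big(\langle y^2\rangle-\langle y\rangle^2\big)\le-c\Lambda^2 .
\]
The residual score thus exceeds the deletion score by a factor of at least $c\,\Rey/\log\Rey$.

\subsection{The diffusion factor}\label{app:sharp}

We add a hierarchy of wells to the preceding datum. Let $n$ be large and $2\Lambda=(2^n-1)\sqrt n$. Divide $J_0$ into cells of length $\sqrt n$, numbered $i=1,\dots,2^n-1$. The level $k(i)\in\{0,\dots,n-1\}$ is the largest $k$ such that $2^k$ divides $i$.

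Fix a smooth bump on $[0,1]$ with values in $[0,1]$, equal to one on the middle half and zero near the ends. On cell $i$, let $D$ be $k(i)\log2$ times the rescaled bump. Put $D=0$ outside $J_0$, and set $u_0=\Theta-D$. Then
\[
F=\phi-D,\qquad|u_0''|\le C,\qquad\log\Rey\asymp n .
\]

\paragraph{The deletion score is $O(\log n)$.}
Every interval $J\subseteq J_0$ satisfies
\begin{equation}\label{eq:packing}
\int_Je^Ddy\le(n+2)\sqrt n\,\sup_Je^D .
\end{equation}
Indeed, at most two cells meet $J$ only in part. If $J$ contains full cells, let $k_*$ be their highest level. Their indices lie strictly between consecutive multiples of $2^{k_*+1}$, so at most $2^{k_*-k}$ of them have level $k$. Each level contributes at most $\sqrt n\,2^{k_*}\le\sqrt n\sup_Je^D$. This proves \eqref{eq:packing}.

Fix $x$ and $t\le1$, and put $\phi_0=\min_{J_0}\phi$. By convexity, each set
\[
\{y\in J_0:l\le\phi-\phi_0<l+1\},\qquad l=0,\dots,2n-1,
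\]
is a union of at most two intervals. By \eqref{eq:packing}, each such interval contributes at most $e(n+2)\sqrt n\sup e^{-F}$ to $Z$. The rest of $J_0$ contributes at most $2\Lambda\,2^ne^{-2n}e^{-\phi_0}\le C\sup e^{-F}$. Together with \eqref{eq:outside}, this gives $Z\le Cn^{5/2}\sup e^{-F}$. By \eqref{eq:colehopf} for $t\ge c$ and by \eqref{eq:early}, we conclude that $\delta(1)\le C\log n$.

\paragraph{The linearized score is at least $cn$.}
Take $(x,t)=(0,1)$. There are $2^{n-1-k}$ cells of level $k$, so each level contributes between $2^{n-2}\sqrt n$ and $2^{n-1}\sqrt n$ to $Z$. The exterior of $J_0$ contributes $O(1)$. For large $n$, the levels $k\le n/2$ therefore carry at least one fifth of the mass. Hence $\langle D\rangle\le\frac9{10}n\log2$. Since $Z\ge2^n$ and $F\ge-D$, \eqref{eq:colehopf} gives
\[
\ell\ge-w(0,1)\ge\tfrac1{10}n\log2-C .
\]
Combining the two bounds,
\[
\frac{\ell}{\delta(1)}\ge\frac{cn}{\log n}\ge c\,\frac{\log\Rey}{\log\log\Rey}.
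\]

\subsection{The choice of norm and the reaction strength}\label{app:norm}

In each of the following examples, diffusion is deleted.

\paragraph{The upper bound fails in $L^p$ for $1\le p<\infty$.}
Let $\gamma=1$ and $u_0(x)=-b(x/s)$, where $b\in C_c^\infty$ and $0\le b\le b(0)=1$. With $\Phi=1+e^{t\Delta}(e^{-u_0}-1)\ge1$, the Cole--Hopf formula gives
\[
u=-\log\Phi,\qquad
w=u-\Phi^{-1}\big[t\Delta e^{t\Delta}(e^{-u_0}-1)+e^{t\Delta}(u_0e^{-u_0})\big].
\]
Hence $\|u(t)\|_{L^p}+\|w(t)\|_{L^p}\le Cs^{1/p}$ for all $t$. However, $v(x,t)\le-1+x^2/(4t)$. As $s\to0$, the norm of $w$ in $L^p(\R\times(0,1))$ tends to zero, while that of $v-u$ stays bounded below.

\paragraph{The upper bound fails for $\theta=0$.}
For the heat equation with $u_0=\sum_{k=1}^n\cos(2^kx)$, we have $|w|\le\sum_kt4^ke^{-t4^k}\le C$. On the other hand, $(v-u)(0,1)\ge n-1$.

\paragraph{The constant must depend on $\Da$.}
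The function $u=\sin kx$ is a steady solution of $\partial_tu=\partial_x^2u+k^2u$, for which $\Da=k^2$. Here $w=-k^2t\sin kx$ and $v=e^{k^2t}\sin kx$. Thus $\delta(1)/\ell\ge(e^{\Da}-1)/\Da$.

\end{document}
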